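# An Axiomatic Classification of the Coordinate Changes That Likelihood-Free Proper Losses Can Ignore

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-likelihood ranks models in the same order in every coordinate system. The losses used for models that can only be sampled do not share this property, and it has not been known how much of it they can retain. We settle this question for losses that meet two basic axioms, translation invariance and scale-order equivariance. A group of smooth coordinate changes of $\mathbb R^d$ containing the translations and dilations preserves the rankings of some strictly proper sample-based loss if and only if it consists of polynomial maps of bounded degree. With $m$ model samples, the largest attainable degree is of order $m$ in each fixed dimension $d\ge2$, and exactly $\max(1,m-2)$ in the plane. Invariance under polynomial coupling layers of degree $k\ge2$ takes exactly $\binom{k+d-1}{k}+1$ samples. If the loss is also rotation invariant, it cannot ignore any nonlinear map.

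## 1 Introduction

Simulators, implicit generative networks and ensemble forecasts provide samples but no density. They are commonly trained and compared with a loss that takes finitely many model samples and one observation. Such a loss should be *strictly proper*, so that only the true distribution minimizes its expectation (Gneiting and Raftery, 2007; Ferro, 2014).

Propriety does not determine how two imperfect models are ranked. For the logarithmic score, the ranking is independent of the coordinates in which the data are recorded, because the Jacobian cancels. For the energy score, a preprocessing step can reverse it. Pacchiardi et al. (2024) record this dependence on coordinates as a limitation of likelihood-free inference with scoring rules. Frongillo et al. (2023) characterize sample-based proper losses on finite spaces and leave the continuous case open. This leads to the question studied here:

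*Which changes of coordinates can a strictly proper sample-based loss ignore, and how many samples does this take?*

Our approach comes from Bülte et al. (2025), who assess uncertainty measures in regression by axioms that use the structure of $\mathbb R^d$. Two of their axioms are translation invariance and scale-order equivariance, which asks that rescaling preserve an ordering without fixing numerical values. We impose these axioms on losses and study the associated uncertainty measure. Translations allow us to differentiate any further infinitesimal symmetry, and dilations allow us to split it into homogeneous parts. The decomposition of uncertainty into aleatoric and epistemic components then excludes parts of high degree.

**Contributions.** We characterize all invariance requirements that are compatible with the two axioms (Proposition 5.3). The necessary condition assumes only local integrability of the loss, and sufficiency is shown by an explicit construction. We bound the degree of every symmetry linearly in the number of samples (Proposition 5.2), show that isotropy excludes nonlinear symmetries (Proposition 5.4), and determine exact sample counts for coupling layers and in the plane (Propositions 5.5 and 5.6).

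## 2 Comparing models and quantifying uncertainty from samples

Let $\mathcal P$ be the set of probability measures on $\mathbb R^d$ with a bounded, compactly supported density. A *coordinate change* is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^d$. We write $\Phi P$ for the push-forward of $P$, which again lies in $\mathcal P$.

### 2.1 Sample-based losses

An *$m$-sample loss* is a locally integrable function $\ell:(\mathbb R^d)^m\times\mathbb R^d\to\mathbb R$. For a model $P$ and a data distribution $Q$, its expected value is
$$S(P,Q)=\int \ell(x_1,\dots,x_m;y)\,dP^{m}(x)\,dQ(y).$$
Local integrability is exactly what makes this integral converge absolutely on $\mathcal P\times\mathcal P$. The loss may be discontinuous or unbounded.

### 2.2 Uncertainty quantification

The *entropy* and the *divergence* of the loss are
$$H(P)=S(P,P),\qquad D(P,Q)=S(P,Q)-H(Q).$$
Consider a second-order distribution that is uniform on $Q_1,\dots,Q_n$, with predictive mixture $\overline Q$. Its total uncertainty is $H(\overline Q)$ and its aleatoric uncertainty is the average of the $H(Q_j)$. Since $S$ is linear in its second argument, the epistemic remainder is
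$$\operatorname{EU}(Q_1,\dots,Q_n)=H(\overline Q)-\frac1n\sum_jH(Q_j)=\frac1n\sum_jD(\overline Q,Q_j).\tag{1}$$

## 3 Formal Properties for Sample-Based Losses

**Definition 3.1 (Symmetry).** A coordinate change $\Phi$ is a *symmetry* of $\ell$ if, for all $P,P',Q\in\mathcal P$,
$$S(P,Q)\le S(P',Q)\iff S(\Phi P,\Phi Q)\le S(\Phi P',\Phi Q).$$
The symmetries form a group, denoted by $\operatorname{Sym}(\ell)$.

Let $\mathcal G$ be any set of coordinate changes that we would like the loss to ignore. We consider four axioms.

> **B1:** $D(P,Q)>0$ whenever $P\ne Q$.
>
> **B2:** Every translation $x\mapsto x+b$ is a symmetry.
>
> **B3:** Every dilation $x\mapsto ax$, $a>0$, is a symmetry.
>
> **B4:** Every element of $\mathcal G$ is a symmetry.

*Axiom B1.* This is strict propriety. By (1) and its weighted version, it makes $H$ strictly concave.

*Axioms B2 & B3.* These are the counterparts for losses of axioms A4 and A5 of Bülte et al. (2025). The preferred model should depend neither on the origin nor on the common unit of measurement.

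*Axiom B4.* Only rankings are constrained. We do not require the values of the loss, or their differences, to be preserved.

## 4 Comparison of Losses

*Logarithmic score.* Every coordinate change preserves its rankings, but evaluating it requires the model density.

*Energy score.* The two-sample loss $|x_1-y|-\frac12|x_1-x_2|$ fulfills B1–B3 and is rotation invariant.

*Gaussian ensemble scores.* Fitting a normal distribution to the samples gives affine-invariant rankings, also after the bias correction of Leutbecher and Baran (2024). These losses are quadratic in $y$. They see only two moments of $Q$ and therefore violate B1.

*Determinant losses.* Let $W$ be an $N$-dimensional space of polynomials containing the affine functions. Choose a basis $\psi:\mathbb R^d\to\mathbb R^N$ that begins with $1$ and the $d$ coordinates. For $m\ge N$, define
$$h_W(x_1,\dots,x_m)=\log\det\sum_{i=1}^m\psi(x_i)\psi(x_i)^\top,$$
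$$\ell_W(x;y)=\sum_{i=1}^m h_W(x^{i\to y})-(m-1)h_W(x).\tag{2}$$
Here $x^{i\to y}$ is the sample with $x_i$ replaced by $y$. We set $\ell_W=0$ on the null set where one of the determinants vanishes.

If composition with $\Phi$ maps $W$ into itself, then $\psi\circ\Phi=T_\Phi\psi$ for an invertible matrix $T_\Phi$. Hence, almost everywhere,
$$\ell_W(\Phi x_1,\dots,\Phi x_m;\Phi y)=\ell_W(x;y)+2\log|\det T_\Phi|,\tag{3}$$
and $\Phi$ is a symmetry.

For example, write points as $(u,s)\in\mathbb R^{d-1}\times\mathbb R$. The *coupling group* $\Gamma_k$ consists of the maps
$$(u,s)\mapsto(Au+b,\;cs+\varphi(u)),$$
where $A$ is invertible, $c\ne0$, and $\varphi$ is a polynomial of degree at most $k$. These are polynomial versions of the coupling layers of Dinh et al. (2015). They preserve the space spanned by $s$ and the polynomials of degree at most $k$ in $u$.

## 5 Assessment of Properties

We first assess the determinant losses and then show that no loss can ignore a group of a different kind. The proofs are in Appendix A.

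**Proposition 5.1.** *For $m\ge N+2$, the loss $\ell_W$ fulfills B1. It remains strictly proper on the larger class of all bounded densities with $\mathbb E\log(1+|X|)<\infty$.*

Although $W$ is finite-dimensional, the loss distinguishes all these distributions. The reason is that the logarithm is taken before the expectation, which brings in moments of every order of a bounded feature map.

**Proposition 5.2.** *If an $m$-sample loss fulfills B1–B3, then each of its symmetries is a polynomial map of degree at most $d^3(m+1)$ with constant Jacobian determinant.*

This is the main step of the paper. Together with Proposition 5.1, it gives the classification.

**Proposition 5.3.** *Let $\Gamma$ be the group generated by $\mathcal G$, the translations and the dilations. The following are equivalent.*

1. *For some $m$, an $m$-sample loss fulfills B1–B4.*
2. *The elements of $\Gamma$ are polynomial maps of uniformly bounded degree.*

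*If the degrees are at most $k$, then $m=\binom{d+k}{d}+2$ suffices, and the loss can be chosen to change only by an additive constant under each element of $\Gamma$.*

In particular, no strictly proper sample-based loss has the invariance of the likelihood. None is invariant under all increasing changes of the marginal scales either. These two statements need no further assumption, since both groups contain the translations and dilations.

Under B2 and B3, even one non-affine change of a marginal scale is excluded, because a univariate polynomial with a polynomial inverse is affine. So is the map $(u,s)\mapsto(s,u+s^2)$, whose iterates have unbounded degree. By contrast, $(u,s)\mapsto(u,s+u^2)$ can be ignored.

The linear dependence on $m$ in Proposition 5.2 is optimal for every fixed $d\ge2$. Let $W$ be spanned by the affine functions and $u_1^2,\dots,u_1^k$, so that $N=d+k$. Proposition 5.1 and (3) then give a symmetry of degree $k=m-d-2$.

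**Proposition 5.4.** *Suppose that a sample-based loss fulfills B1–B3 and that its linear symmetries have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. Then all its symmetries are affine.*

The hypothesis holds for every rotation-invariant loss, and for every loss when $d=1$. Nonlinear invariance thus requires preferred directions in the outcome space.

**Proposition 5.5.** *Let $d\ge2$ and $k\ge2$. A strictly proper $m$-sample loss with $\Gamma_k\subseteq\operatorname{Sym}(\ell)$ exists if and only if $m\ge\binom{k+d-1}{k}+1$.*

The loss (2) attains the threshold. At that sample size the proof of Proposition 5.1 no longer applies, and strictness follows from the equality case of Minkowski's inequality for mixed volumes.

**Proposition 5.6.** *Let $d=2$ and $m\ge2$. The largest degree of a symmetry of an $m$-sample loss fulfilling B1–B3 is exactly $\max(1,m-2)$.*

## 6 Related work

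Gneiting and Raftery (2007) and Waghmare and Ziegel (2025) review proper scoring rules and their correspondence with concave entropies. Formula (2) is the tangent construction from that correspondence. Ferro (2014) formulates propriety for finite ensembles. Frongillo et al. (2023) show that on finite spaces the implementable divergences are polynomials, and Lemma A.1 is a continuous counterpart of this observation.

Earlier work on invariance fixes a group in advance. Kanamori and Fujisawa (2014) characterize affine-invariant composite scores, which use densities. Fissler and Ziegel (2019) study equivariant losses for point forecasts. Leutbecher and Baran (2024) obtain an unbiased logarithmic score under a Gaussian assumption. To our knowledge, none of this literature determines which groups can occur for strictly proper sample-based losses.

Several of our tools have other origins. Proving definiteness of a multi-point kernel by fixing all but two arguments appears in Bilyk et al. (2023), who also use power series in $\langle x,x'\rangle^2$. Random determinants as measures of dispersion are studied by Oja (1983) and Pronzato et al. (2017), and their connection with zonoids by Vitale (1991). Lemma A.4 is a quantitative form of the classical rank-one criterion for differential systems of finite type (see Smith, 1970). The grouping identity in Lemma A.3 is the one used by Shannon (1948) to characterize entropy.

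## 7 Discussion

Under translation invariance and scale-order equivariance, the invariances available to likelihood-free proper losses are exactly the groups of polynomial maps of bounded degree. Some nonlinear preprocessing can therefore be made irrelevant by drawing more samples. Dependence on marginal scales cannot be removed with any fixed number of samples.

**Limitations.** We treat smooth global coordinate changes, a fixed number of model samples, and one observation. The last restriction is natural in regression and forecasting, and it matters: with two observations, the rank statistic of Lehmann (1951) gives a strictly proper loss on the line that ignores all increasing maps. We do not claim that the factor $d^3$ is optimal. The determinant losses are singular on degenerate samples, and we have not studied their empirical performance.

**Future work.** It remains to classify the symmetry groups when B3 is dropped, and to find the exact sample count for every group in Proposition 5.3. Random sample sizes, which enlarge the class of losses on finite spaces (Frongillo et al., 2023), are another direction.

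## A Proofs of Propositions

Given $P,Q$, write $\nu=Q-P$, $P_t=P+t\nu$ and $f(t)=H(P_t)$. Suppose that $H(P)=\int h\,dP^m$ for a symmetric kernel $h$, and that $S(P,Q)=f(0)+f'(0)$. Taylor's formula then gives
$$D(P,Q)=m(m-1)\int_0^1(1-t)\int J(z)\,dP_t^{m-2}(z)\,dt,\tag{4}$$
where
$$J(z)=-\iint h(x,x',z)\,d\nu(x)\,d\nu(x').$$
Both hypotheses hold for (2) by construction. Because $\nu$ has total mass zero, integrable terms of $h$ that omit $x$ or $x'$ do not contribute to $J$.

### A.1 Determinant losses

**Proof of Proposition 5.1.** *Integrability.* The determinant in $h_W$ is a polynomial $G$ on $\mathbb R^{md}$, of degree $\delta$, say. It is nonzero for $m\ge N$, since the components of $\psi$ are linearly independent. Slicing along a direction in which its leading form does not vanish gives
$$\operatorname{vol}\{|x|\le r,\ |G(x)|\le\varepsilon\}\le Cr^{md}\varepsilon^{1/\delta}\qquad(r\ge1).$$
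If $X\in\mathbb R^{md}$ has a bounded density, it follows for $c,t>0$ that
$$\Pr(|G(X)|\le e^{-t})\le\Pr(|X|>e^{ct})+C'e^{(mdc-1/\delta)t}.$$
For small $c$, the logarithmic moment makes the right side integrable in $t$. The positive part of $h_W$ grows at most logarithmically. So $h_W$ is integrable against every product of the distributions under consideration, and in particular locally integrable.

*Positivity.* Since $m-2\ge N$, the matrix $M=\sum_i\psi(z_i)\psi(z_i)^\top$ is invertible for almost every $z$. Put
$$b(x)=M^{-1/2}\psi(x),\qquad w(x)=\frac{b(x)}{\sqrt{1+|b(x)|^2}}.$$
The determinant formula for a rank-two update gives
$$h_W(x,x',z)=\log\det M+\log(1+|b(x)|^2)+\log(1+|b(x')|^2)+\log\bigl(1-\langle w(x),w(x')\rangle^2\bigr).$$
Expand the last logarithm. The terms of the series have one sign, and its sum is $|\nu|\otimes|\nu|$-integrable for almost every $z$. We may therefore integrate term by term:
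$$J(z)=\sum_{j\ge1}\frac1j\Bigl\|\int w^{\otimes2j}\,d\nu\Bigr\|^2.$$

If $J(z)=0$, the bounded random matrix $ww^\top$ has the same moments, and thus the same law, under $P$ and $Q$. The continuous map $x\mapsto w(x)w(x)^\top$ is injective: it determines $\psi(x)\psi(x)^\top$ up to a positive factor, and $\psi(x)$ begins with $(1,x)$. Hence $P=Q$. For $P\neq Q$ we therefore have $J>0$ almost everywhere, and (4) gives $D(P,Q)>0$. ∎

### A.2 The entropy of an arbitrary loss

In Sections A.2 and A.3, $\ell$ is an $m$-sample loss fulfilling B1–B3.

**Lemma A.1.** *There is a symmetric, locally integrable $h$ on $(\mathbb R^d)^m$, unique almost everywhere, with $H(P)=\int h\,dP^m$. Moreover, $m\ge2$ and (4) holds.*

*Proof.* For $0<t<1$, the affine function $r\mapsto S(P_t,P_r)$ lies above the polynomial $f$ on $[0,1]$ and touches it at $t$. Thus
$$S(P_t,P_r)=f(t)+(r-t)f'(t).$$
By continuity this also holds at $t=0$, so $S(P,Q)=f(0)+f'(0)$.

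Fix $P$, and write $f(t)=\sum_ja_j(Q)t^j$ and $S(P_t,P)=\sum_{j\le m}b_j(Q)t^j$. Each $b_j(Q)$ is the integral of a locally integrable kernel against $Q^m$. Taking $r=0$ gives $(1-j)a_j=b_j$ for $j\le m$, and $a_j=0$ for $j>m$. Also $a_1(Q)=S(P,Q)-H(P)$. Hence $H(Q)=\sum_ja_j(Q)$ has a kernel of order $m$, which we symmetrize.

By polarization, $H$ determines all integrals $\int h\,dP_1\cdots dP_m$, which proves uniqueness. Strict concavity excludes $m=1$. ∎

Let $\mathcal A$ be the space of Schwartz distributions on $(\mathbb R^d)^m$ of the form $\sum_ic(x_i)$, where $c$ is a Schwartz distribution on $\mathbb R^d$. For a smooth $R\in\mathcal P$, the continuous map
$$U\mapsto\int U\,dR^{m-1}-\frac{m-1}m\int U\,dR^m$$
recovers $c$ from $U=\sum_ic(x_i)$. So $c$ is unique and $\mathcal A$ is closed. Hence $\mathcal V=\mathbb Rh+\mathcal A$ is closed as well. Strict concavity implies $h\notin\mathcal A$. Below, $h\circ\Phi$ means that $\Phi$ is applied to every argument.

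**Lemma A.2.** *For each symmetry $\Phi$ there is $g>0$ with $h\circ\Phi-gh\in\mathcal A$.*

*Proof.* For $P\ne P'$, consider the affine functions
$$a_{PP'}(Q)=S(P,Q)-S(P',Q),\qquad b_{PP'}(Q)=S(\Phi P,\Phi Q)-S(\Phi P',\Phi Q).$$
They have the same sign everywhere, and both signs occur by B1. On any segment from a positive to a negative value they vanish at the same point, so their ratios at the two endpoints agree. Thus $b_{PP'}=g_{PP'}a_{PP'}$ with $g_{PP'}>0$.

For distinct $P,P',P''$, the functions $S(P,\cdot),S(P',\cdot),S(P'',\cdot)$ are not collinear. Otherwise one would be a convex combination of the other two, contradicting B1 at its own distribution. Hence $a_{PP'}$ and $a_{P'P''}$ are linearly independent. Comparing $a_{PP''}=a_{PP'}+a_{P'P''}$ with the same identity for $b$ shows that the three factors coincide. So all the factors equal one number $g$.

Taking $P'=Q$ gives $D(\Phi P,\Phi Q)=gD(P,Q)$. With $P$ fixed, this says that $H(\Phi Q)-gH(Q)$ is the $Q$-integral of a locally integrable function. Uniqueness in Lemma A.1 finishes the proof. ∎

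For a smooth vector field $v$, let $L_v=\sum_iv(x_i)\cdot\nabla_{x_i}$. This operator preserves $\mathcal A$. Define
$$\mathfrak g=\{v:L_vh\in\mathcal V\}=\{v:L_v\mathcal V\subseteq\mathcal V\}.$$
This is a Lie algebra for the bracket $[v,w]=(Dw)v-(Dv)w$, and it is closed under local $C^\infty$ convergence. It has three further properties.

**(a)** By Lemma A.2, composition with a symmetry $\Phi$ preserves $\mathcal V$. So $\mathfrak g$ is invariant under $\Phi^*v=(D\Phi)^{-1}(v\circ\Phi)$. Since $\mathcal V$ is closed, $\mathfrak g$ contains the generator of every smooth one-parameter group of symmetries. In particular, it contains the constant fields and the field $E(x)=x$. It is closed under differentiation, because $\partial_ev=[e,v]$ for constant $e$.

**(b)** Every homogeneous Taylor term of $v\in\mathfrak g$, at any point, belongs to $\mathfrak g$. To see this, translate the point to the origin and subtract the terms of degree below $j$, which lie in $\mathfrak g$ by induction. For the remainder $\tilde v$, the fields $t^{-j}\tilde v(tx)$ lie in $\mathfrak g$ by B3 and converge to the term of degree $j$ as $t\downarrow0$.

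**(c)** The operator $L_v$ acts on the one-dimensional space $\mathcal V/\mathcal A$ by a scalar. Therefore $L_vh\in\mathcal A$ whenever $v$ is a bracket of elements of $\mathfrak g$. This covers all derivatives of elements of $\mathfrak g$. It also covers all homogeneous $v\in\mathfrak g$ of degree $j\ne1$, since $[E,v]=(j-1)v$.

### A.3 Classification of symmetries

**Lemma A.3.** *The complexification $\mathfrak g_{\mathbb C}$ contains no field $\beta(x)^{m+1}e$ with $\beta$ a nonzero complex linear form and $e\in\mathbb C^d\setminus\{0\}$.*

*Proof.* Suppose that it contains such a field. By (a) and (c), $L_{\beta^je}h\in\mathcal A_{\mathbb C}$ for $0\le j\le m+1$.

*Step 1: an invariant of $m+2$ points.* With $z=(x_5,\dots,x_{m+2})$, put
$$\Delta=h(x_1,x_3,z)-h(x_1,x_4,z)-h(x_2,x_3,z)+h(x_2,x_4,z).$$
The operation $h\mapsto\Delta$ annihilates $\mathcal A$ and commutes with $L_v$, where $L_v$ now acts on all $m+2$ points. Thus
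$$\sum_{i=1}^{m+2}\beta(x_i)^j\,e\cdot\nabla_{x_i}\Delta=0\qquad(0\le j\le m+1).$$
On the open set $\Omega$ where the $\beta(x_i)$ are distinct, the Vandermonde matrix has a smooth inverse. So $e\cdot\nabla_{x_i}\Delta=0$ on $\Omega$ for every $i$. As $\Delta$ is real, we may replace $e$ in this conclusion by a nonzero real vector, namely its real or imaginary part.

*Step 2: reduction to ranks.* Choose linear coordinates $x=(u,s)$ with $e=\partial_s$, and write $\beta=bs+\gamma(u)$. If $b\ne0$, rescale $\beta$ and add a linear function of $u$ to $s$, so that $b=1$ and $\gamma$ is purely imaginary. There are now two cases.

- If $\gamma\ne0$, then for almost every $(u_1,\dots,u_{m+2})$ the slice of $\Omega$ is all of $\mathbb R^{m+2}$.
- If $\gamma=0$, the slice is the set where the $s_i$ are distinct.

In both cases, for almost every choice of the $u_i$, the function $\Delta$ agrees almost everywhere with a function of the ordering of the $s_i$. Integrate each $u_i$ against a fixed bounded, compactly supported density $R$ (for $d=1$ there is nothing to integrate). The resulting function $\overline\Delta$ depends only on the ordering of $s_1,\dots,s_{m+2}$. It takes finitely many values and is therefore bounded.

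*Step 3: epistemic uncertainty.* For distributions $P,Q$ on the line, (4) becomes
$$D(R\otimes P,R\otimes Q)=-m(m-1)\int_0^1(1-t)\int\overline\Delta\;d\bigl(Q\otimes P\otimes Q\otimes P\otimes P_t^{m-2}\bigr)\,dt.\tag{5}$$
Let $Q_1,\dots,Q_n$ have bounded densities supported in disjoint compact intervals, ordered from left to right. For independent draws from mixtures of the $Q_j$, the law of the ordering depends only on the mixture weights, because draws from the same component are ordered uniformly at random. By (1) and (5),
$$\eta(n)=\operatorname{EU}(R\otimes Q_1,\dots,R\otimes Q_n)$$
depends only on $n$ and is bounded by $\binom m2\sup|\overline\Delta|$.

Group $2n$ such distributions into $n$ consecutive pairs. The averages of the pairs are again supported in disjoint ordered intervals. The first expression in (1) therefore gives $\eta(2n)=\eta(n)+\eta(2)$. By B1, $\eta(2)>0$. So $\eta(2^j)=j\eta(2)$ is unbounded, a contradiction. ∎

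**Lemma A.4.** *Every field in $\mathfrak g$ is polynomial of degree at most $k_0=d(d(m+1)-1)$.*

*Proof.* Put $r=m+1$. Every linear functional on the complex homogeneous fields of degree $r$ has the form $v\mapsto\sum_iA_i(\partial)v_i$, where the $A_i$ are forms of degree $r$. So there is a matrix $A(\xi)$ of such forms, with $d$ columns, such that a homogeneous field $v$ of degree $r$ lies in $\mathfrak g_{\mathbb C}$ exactly when $A(\partial)v=0$. By (b), every $v\in\mathfrak g$ satisfies $A(\partial)v=0$ at every point.

We have $A(\partial)\bigl((\xi\cdot x)^re\bigr)=r!\,A(\xi)e$. By Lemma A.3, $A(\xi)$ is injective for all $\xi\in\mathbb C^d\setminus\{0\}$. Its $d\times d$ minors are therefore forms of degree $rd$ with no common nontrivial zero. By Cramer's rule, $\mu(\partial)v=0$ for every such minor $\mu$ and every $v\in\mathfrak g$.

By the theorem of Macaulay (1916), forms of degree $\delta$ in $d$ variables with no common nontrivial complex zero generate an ideal that contains all forms of degree $d(\delta-1)+1$. With $\delta=rd$, all derivatives of $v$ of order $k_0+1$ vanish. ∎

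We use five classical facts about finite-dimensional real Lie algebras. The last three are in Jacobson (1962).

- A finite-dimensional Lie algebra of vector fields that is generated by complete fields consists of complete fields (Palais, 1957).
- A completely reducible group of automorphisms preserves some Levi subalgebra, that is, a semisimple complement to the radical (Mostow, 1956).
- For an ad-nilpotent element $e$ of a semisimple algebra, there is $v$ in the algebra with $[[e,v],e]=2e$ (Jacobson–Morozov).
- If $\mathfrak r$ is the radical of $\mathfrak h$, the ideal $[\mathfrak h,\mathfrak r]$ consists of ad-nilpotent elements.
- A Lie algebra of nilpotent matrices has a nonzero common kernel (Engel).

**Proof of Proposition 5.2.** Let $\mathfrak h\subseteq\mathfrak g$ be the span of the fields $\Phi^*v$, where $\Phi\in\operatorname{Sym}(\ell)$ and $v$ is constant or equal to $E$. This space is invariant under all symmetries, and it is finite-dimensional by Lemma A.4. Each spanning field is complete, and its flow consists of symmetries. Differentiating the action of these flows shows that $\mathfrak h$ is a Lie algebra. By Palais's theorem, all its fields are complete.

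Dilations act diagonalizably on $\mathfrak h$. Every dilation-invariant subspace is the sum of its homogeneous parts, which we index by polynomial degree. Write $\mathfrak h=\mathfrak s\oplus\mathfrak r$, where $\mathfrak r$ is the radical and $\mathfrak s$ is a dilation-invariant Levi subalgebra.

*The algebra $\mathfrak s$ consists of linear fields.* Suppose that $\mathfrak s$ contains a constant field $e\ne0$. It is ad-nilpotent, so some $v\in\mathfrak s$ satisfies $\partial_e^2v=-2e$. The quadratic part $q\in\mathfrak h$ of $v$ then satisfies $q(e)=-e$. On the line $\{\tau e\}$, its flow solves $\dot\tau=-\tau^2$, which contradicts completeness. Hence $\mathfrak s_0=0$. The Killing form of $\mathfrak s$ is nondegenerate and pairs $\mathfrak s_j$ only with $\mathfrak s_{2-j}$. Therefore $\mathfrak s=\mathfrak s_1$.

*An invariant ideal of divergence-free fields.* Put $\mathfrak n=[\mathfrak h,\mathfrak r]$. This ideal is invariant under all automorphisms of $\mathfrak h$, and hence under all symmetries. For $j\ne1$ we have $\mathfrak h_j\subseteq\mathfrak r$, and bracketing with $E$ gives $\mathfrak h_j\subseteq\mathfrak n$.

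A linear field in $\mathfrak n_1$ acts nilpotently on the constant fields. Its matrix is thus nilpotent and its divergence is zero. For $j\geq2$,
$$\text{every derivative of order }j-1\text{ of a field }v\in\mathfrak h_j\text{ lies in }\mathfrak n_1.\tag{6}$$
Since $\operatorname{div}v$ is homogeneous of degree $j-1$, it vanishes. So every field in $\mathfrak n$ is divergence-free.

*Conclusion.* Let $\Phi$ be a symmetry. The fields $(\Phi^{-1})^*\partial_i$ lie in $\mathfrak n$, so
$$0=\operatorname{div}\bigl((\Phi^{-1})^*\partial_i\bigr)\circ\Phi=\partial_i\log|\det D\Phi|.$$
Thus $\det D\Phi$ is constant. The columns of $(D\Phi)^{-1}$ are the fields $\Phi^*\partial_i$, which are polynomial of degree at most $k_0$. By the adjugate formula, $D\Phi$ is polynomial of degree at most $(d-1)k_0$. Therefore $\deg\Phi\le(d-1)k_0+1\le d^3(m+1)$. ∎

**Proof of Proposition 5.3.** Under B1–B4 we have $\Gamma\subseteq\operatorname{Sym}(\ell)$, so Proposition 5.2 gives the implication from 1 to 2.

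Conversely, suppose that the degrees are at most $k$. Let $W$ be spanned by $1$ and the coordinate functions of all elements of $\Gamma$. Since $\Gamma$ is a group, $W$ contains the affine functions and is preserved by composition with each element of $\Gamma$. Its dimension is at most $\binom{d+k}d$. Proposition 5.1 and (3) give B1–B4 and the final assertion. ∎

**Proof of Proposition 5.4.** We keep the notation of the proof of Proposition 5.2. The common kernel of the matrices in $\mathfrak n_1$ is nonzero by Engel's theorem. It is invariant under the linear symmetries, which preserve $\mathfrak n_1$ and act on it by conjugation. The kernel is therefore $\mathbb R^d$, so $\mathfrak n_1=0$. By (6), $\mathfrak n$ consists of constant fields. For each symmetry $\Phi$, the columns of $(D\Phi)^{-1}$ lie in $\mathfrak n$, so $\Phi$ is affine. ∎

### A.4 Exact sample counts

Let $F=(F_1,\dots,F_n)$ list the monomials of degree at most $k$ in $u\in\mathbb R^{d-1}$, with $F_1=1$ and $n=\binom{k+d-1}k$.

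**Lemma A.5.** *Let an $m$-sample loss fulfill B1–B3, and let $k\ge2$. If $F_\alpha(u)\partial_s\in\mathfrak g$ for all $\alpha$, then $m\ge n+1$.*

*Proof.* By (c), $L_{F_\alpha\partial_s}h=\sum_ic_\alpha(x_i)$ for Schwartz distributions $c_\alpha$. The linear monomials are covered because they are derivatives of quadratic ones. Since $\partial_s$ commutes with $F_\alpha\partial_s$, we have
$$\partial_sc_\alpha=F_\alpha\,\partial_sc_1.$$

Suppose that $m\le n$. The vectors $F(u_1),\dots,F(u_m)$ are then linearly independent on an open set $\Omega$ of full measure. On $\Omega$, choose smooth functions $a_\alpha(u_1,\dots,u_m)$ such that $\sum_\alpha a_\alpha F_\alpha(u_i)$ equals $1$ for $i=1$ and $0$ for $i>1$. On $\Omega\times\mathbb R^m$ we obtain
$$\partial_{s_1}h=\sum_\alpha a_\alpha\sum_ic_\alpha(x_i),\qquad\partial_{s_2}\partial_{s_1}h=\Bigl(\sum_\alpha a_\alpha F_\alpha(u_2)\Bigr)(\partial_sc_1)(x_2)=0.$$

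Integrate each $u_i$ against a smooth, compactly supported density $R$, using smooth cutoffs that increase to $1_\Omega$. By dominated convergence, the resulting kernel $\overline h$ satisfies $\partial_{s_1}\partial_{s_2}\overline h=0$. The difference of two distinct smooth, compactly supported densities $P,Q$ on the line is the derivative of a test function. Hence (4) gives $D(R\otimes P,R\otimes Q)=0$, contradicting B1. ∎

**Proof of Proposition 5.5.** The group $\Gamma_k$ contains the translations, the dilations and the flows of all fields $F_\alpha\partial_s$. Necessity follows from (a) and Lemma A.5.

Extra samples can be discarded, so for sufficiency it is enough to take $m=n+1$. We use (2) with $\psi=(F(u),s)$. The loss is locally integrable by the first part of the proof of Proposition 5.1, and $\Gamma_k$ preserves its rankings by (3). It remains to prove B1.

*Propriety.* Here $h_W=2\log|\det(\psi(x_1),\dots,\psi(x_{n+1}))|$. For almost every $z$, the vectors $\psi(z_1),\dots,\psi(z_{n-1})$ span a subspace of codimension two. Identify its orthogonal complement with $\mathbb C$, and write the projection of $\psi(x)$ as $\rho(x)e^{i\theta(x)}$. Then
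$$h_W(x,x',z)=C(z)+2\log\rho(x)+2\log\rho(x')+2\log\bigl|1-e^{2i(\theta(x)-\theta(x'))}\bigr|.$$
All terms are locally integrable, since $\rho^2$ is a nonzero polynomial. For $0<r<1$,
$$-\log|1-re^{i\phi}|=\sum_{j\ge1}\frac{r^j\cos j\phi}{j},\qquad\sqrt r\,|1-e^{i\phi}|\le|1-re^{i\phi}|\le2.$$
Letting $r\uparrow1$, dominated and monotone convergence give
$$J(z)=2\sum_{j\ge1}\frac1j\Bigl|\int e^{2ij\theta}\,d\nu\Bigr|^2\ge0.$$
By (4), $D\geq0$.

*Strictness.* Suppose that $D(P,Q)=0$. Then $J(z)=0$ for $(P+Q)^{n-1}$-almost every $z$. For such $z$, the angle $\theta\bmod\pi$ has the same law under $P$ and $Q$. Given $z$, this angle determines the hyperplane spanned by $\psi(x)$ and the $\psi(z_i)$. Almost surely, that hyperplane determines the unique $a\in\mathbb R^n$ such that the graph $s=a\cdot F(u)$ passes through these $n$ points.

Now draw $j$ points from $P$ and $n-j$ points from $Q$, independently. Replacing one draw at a time, we conclude that the law of the interpolating vector $a$ does not depend on $j$.

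Let $p,q$ be the densities of $P,Q$, and put $p_a(u)=p(u,a\cdot F(u))$ and $q_a(u)=q(u,a\cdot F(u))$. By the substitution $s_i=a\cdot F(u_i)$, the density of the interpolating vector at $a$ is
$$\int|\det(F(u_1),\dots,F(u_n))|\prod_{i\le j}p_a(u_i)\prod_{i>j}q_a(u_i)\,du_1\cdots du_n.\tag{7}$$
Let $K_a$ and $K'_a$ be the centered convex bodies in $\mathbb R^n$ with support functions
$$\xi\mapsto\int|\xi\cdot F(u)|\,p_a(u)\,du,\qquad\xi\mapsto\int|\xi\cdot F(u)|\,q_a(u)\,du.$$
The formula for mixed volumes of zonoids (Schneider, 2014, Section 5.3) states that (7) equals $2^{-n}n!$ times the mixed volume of $j$ copies of $K_a$ and $n-j$ copies of $K'_a$. So, for almost every $a$,
$$\operatorname{vol}K_a=V(K_a,\dots,K_a,K'_a)=\operatorname{vol}K'_a.$$

If this common value is zero, then $p_a=q_a=0$ almost everywhere, since the determinant in (7) is nonzero almost everywhere. Otherwise equality holds in Minkowski's inequality
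$$V(K,\dots,K,K')^n\ge(\operatorname{vol}K)^{n-1}\operatorname{vol}K'.$$
For bodies with interior, equality forces homothety (Schneider, 2014, Section 7.2). Our bodies are centered and have equal volume, so $K_a=K'_a$.

A centered zonoid determines its even generating measure on the sphere (Schneider, 2014, Section 3.5). The map $u\mapsto\pm F(u)/|F(u)|$ is injective, so $p_a=q_a$ almost everywhere in this case too. Finally, Fubini's theorem in the constant coefficient $a_1$ gives $p=q$ almost everywhere. ∎

**Proof of Proposition 5.6.** The energy score attains degree $1$. For $m\ge4$, Proposition 5.5 with $k=m-2$ gives a symmetry of degree $m-2$.

For the upper bound, we use $\mathfrak h$ and $\mathfrak n$ from the proof of Proposition 5.2. If $\mathfrak n_1=0$, all symmetries are affine, as in the proof of Proposition 5.4. Otherwise Engel's theorem gives linear coordinates in which $\mathfrak n_1=\mathbb R\,u\partial_s$. By (6) and closure under differentiation,
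$$\mathfrak n=\operatorname{span}\{\partial_u,\ \partial_s,\ u\partial_s,\dots,u^k\partial_s\}$$
for some $k\ge1$, and all fields in $\mathfrak h$ have degree at most $k$.

The center of $\mathfrak n$ is $\mathbb R\partial_s$, and every symmetry $\Phi$ preserves it. So $\partial_s\Phi=(0,c)$ for a constant $c\ne0$. Since $\Phi$ is polynomial with constant Jacobian determinant,
$$\Phi(u,s)=(au+b,\;cs+\varphi(u))$$
for a polynomial $\varphi$ and some $a\neq0$. The second component of $\Phi^*E\in\mathfrak h$ is
$$s+\frac{\varphi(u)-(u+b/a)\varphi'(u)}{c}.$$
If $\deg\varphi\ge2$, this has degree $\deg\varphi$. Hence $2\le\deg\Phi\le k$, and Lemma A.5 gives $m\ge k+2$. Every symmetry therefore has degree at most $\max(1,m-2)$. ∎
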